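# Minimax Regret for Heavy-Tailed Linear Bandits with Adaptively Chosen Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers $K$-armed stochastic linear bandits in dimension $d$, where the payoffs have only a finite $1+\epsilon$ moment and the contexts may depend on earlier payoffs. The known $\widetilde O(\sqrt d\,T^{\frac1{1+\epsilon}})$ regret bound for finitely many arms needs contexts that are fixed in advance. Without that assumption, the best known bound is $\widetilde O(dT^{\frac1{1+\epsilon}})$. We determine the minimax regret up to logarithmic factors for all $d$, $K$, $T$ and $\epsilon\in(0,1]$. For large $T$ it is

$$d^{\frac{\epsilon}{1+\epsilon}}\,\min\Big\{K,\ d^{\frac{1+\epsilon}{2\epsilon}}\min\{\ln K,d\}\Big\}^{\frac{\epsilon}{1+3\epsilon}}\;T^{\frac1{1+\epsilon}} .$$

For $\epsilon<1$, the factor $\sqrt d$ can therefore be improved polynomially when there are few arms, and it cannot be attained when there are many. The upper bound combines two estimators that truncate the payoffs differently. The lower bound pays out the unexplored part of the parameter through rare outliers, and makes later contexts orthogonal to everything those outliers reveal.

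## 1 Introduction

In a bandit problem, a learner chooses among arms and sees only the payoff of the arm it chose. Stochastic linear bandits (SLB) add side information: every arm has a context vector, and its expected payoff is linear in that vector [Auer, 2002; Chu et al., 2011].

In round $t$, the learner is shown a *menu* $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\mathbb R^d$. It draws an arm $a_t$ using fresh randomness and observes a payoff $r_t$. Let $\mathcal F_{t-1}$ contain the history, the environment's private randomness so far, and the current menu. For an unknown $\theta_*$ with $\|\theta_*\|\le1$, write $\mu_{t,a}=x_{t,a}^\top\theta_*$. We assume only that

$$\mathrm E[r_t\mid\mathcal F_{t-1},a_t]=\mu_{t,a_t},\qquad \mathrm E\big[|r_t-\mu_{t,a_t}|^{1+\epsilon}\mid\mathcal F_{t-1},a_t\big]\le1, \tag{1}$$

where $\epsilon\in(0,1]$ is known. Menus and payoff laws may depend on $\theta_*$ and on the past. The regret is

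$$R(T)=\sum_{t=1}^T\big(\max_a\mu_{t,a}-\mu_{t,a_t}\big).$$

The minimax regret $R^*(d,K,T)$ is the infimum over learners of the worst-case value of $\mathrm E[R(T)]$. We allow $K=\infty$, meaning arbitrary compact menus.

Xue et al. [2020] began the study of heavy-tailed SLB with finitely many arms. They proved an upper bound of $\widetilde O(\sqrt d\,T^{\frac1{1+\epsilon}})$ and a lower bound of $\Omega(d^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}})$, and asked for the true dependence on $d$.

Their upper bound relies on a master algorithm that makes the payoffs independent, which requires contexts that do not react to earlier payoffs. In financial markets, the usual motivation for heavy tails, features such as momentum and volatility are computed from past returns. How much does a finite number of arms help once the contexts can react?

We answer this question up to logarithmic factors. Throughout,

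$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad \lambda=\ln(100dT),\qquad \Gamma=\min\{K,\ d^{q/2}\ln K,\ d^{q/2+1}\},$$

and

$$\mathcal R=\min\Big\{T,\ \ \Gamma^{\frac1{q+2}}\,T^{1-\frac1{q+2}},\ \ \Gamma^{\frac1{q+2}}\,d^{\frac1q}\,T^{\frac1p}\Big\}. \tag{2}$$

A tilde hides powers of $\lambda$ and constants that depend on $\epsilon$. In our results it does not hide $\ln K$. The contributions are the following.

- We give an algorithm whose regret is $\widetilde O(\mathcal R)$ with high probability (Theorem 1).
- We prove a matching lower bound for all $d,T\ge1$ and $K\ge2$ (Theorem 2). Hence $R^*(d,K,T)=\widetilde\Theta(\mathcal R)$.
- We determine the minimax regret when the number of menu changes is limited (Corollary 1).

For $T\ge d^{1+q/2}$, the last term of (2) is the smallest. The coefficient of $T^{\frac1{1+\epsilon}}$ is then as follows, up to logarithms.

| Number of arms | Minimax coefficient | At $\epsilon=1/2$ |
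|---|---|---|
| $K\le d^{q/2}$ | $d^{\frac\epsilon{1+\epsilon}}K^{\frac\epsilon{1+3\epsilon}}$ | $d^{1/3}K^{1/5}$ |
| $d^{q/2}\le K\le e^d$ | $d^{\frac12+\frac{2\epsilon^2}{(1+\epsilon)(1+3\epsilon)}}(\ln K)^{\frac\epsilon{1+3\epsilon}}$ | $d^{19/30}(\ln K)^{1/5}$ |
| $K\ge e^d$ | $d^{\frac{1+3\epsilon}{2+2\epsilon}}$ | $d^{5/6}$ |

The results are statistical. Our algorithm is not polynomial-time, and we report no experiments.

## 2 Related Work

### 2.1 Bandit Learning with Bounded/Sub-Gaussian Payoffs

For contexts fixed in advance, Auer [2002] and Chu et al. [2011] obtained regret $\sqrt{dT}$ up to factors logarithmic in $KT$. For adaptive contexts, Abbasi-Yadkori et al. [2011] obtained $\widetilde O(d\sqrt T)$.

The closest work is Jin [2026], which gives nearly minimax-optimal regret for arbitrary adaptive action sets under light-tailed noise. That paper combines a repair potential with a master algorithm. Our upper bound has the same architecture, which should be credited to it, and we claim no new rate for light-tailed payoffs.

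Indexing experts by the rounds in which they are corrected goes back to Ben-David et al. [2009]. Our master descends from EXP4 [Auer et al., 2002], with the least-squares weights of Dani et al. [2007].

### 2.2 Bandit Learning with Heavy-tailed Payoffs

Bubeck et al. [2013] treated multi-armed bandits. Medina and Yang [2016] and Shao et al. [2018] extended their ideas to SLB.

For adaptive contexts, the best upper bound we know of is $\widetilde O(dT^{1/p})$, regardless of $K$ [Huang et al., 2023; Wang et al., 2025]. Tani and Futami [2026] also allow adversarial corruption.

For one fixed action set, Tajdini et al. [2025] proved an upper bound with coefficient $\sqrt d\,\min\{\ln K,d\}^{1/q}$. For $K\ge d$, they proved a lower bound with coefficient $(d\min\{\ln K,d\})^{1/q}$, both up to logarithms. Their algorithm samples the same arms repeatedly, so it does not apply to changing menus.

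Several of our ingredients have precedents:

- Truncating according to leverage appears in Xue et al. [2023].
- Truncating the weighted payoff separately for each arm is the idea behind BTC [Xue et al., 2020].
- The exponential-moment analysis follows Catoni [2012]. Zhao et al. [2025] also offset heavy-tailed estimates with bonuses.
- Rare large payoffs are standard in lower bounds [Bubeck et al., 2013].
- Hiding one arm among nearly orthogonal ones comes from work on misspecification [Du et al., 2020; Lattimore et al., 2020].

## 3 Algorithms

The method has a basic algorithm and a master algorithm. Each copy of the basic algorithm follows a *script*, which tells it where to correct its estimate. We show that some short script keeps every confidence interval valid. The master competes with all short scripts at once.

If $K>(3T)^d$, we keep only a maximal $1/T$-separated subset of each menu, which adds at most $1$ to the regret. We may therefore assume $K\le(3T)^d$. Write $x_t=x_{t,a_t}$ and

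$$A_t=I_d+\sum_{s<t}x_sx_s^\top,\qquad c_{t,a}=\sqrt{x_{t,a}^\top A_t^{-1}x_{t,a}},\qquad h_t=x_t^\top A_{t+1}^{-1}x_t=\frac{c_{t,a_t}^2}{1+c_{t,a_t}^2}.$$

Also set

$$D=d\ln(3T),\qquad \gamma=\min\{K,d^{q/2}\},\qquad G=\gamma\ln(3KT).$$

Since $h_t\le\ln(1+c_{t,a_t}^2)$, we have $\sum_th_t\le\ln\det A_{T+1}\le D$.

### 3.1 Basic Algorithm

A script $\sigma$ is a finite list of triples $(t,a,s)\in[T]\times[K]\times\{\pm1\}$.

> **Algorithm 1: Basic algorithm through Truncation and Repair (BTR)**
>
> Input: $\alpha,\tau>0$ and a script $\sigma$. Start with $\hat\theta=0$. In round $t$:
>
> 1. For each triple $(t,a,s)$ of $\sigma$ with $x_{t,a}\neq0$, in order, set $\hat\theta\gets\hat\theta+s\alpha A_t^{-1}x_{t,a}/c_{t,a}$.
> 2. Recommend $a_t^\sigma=\arg\max_a\,(x_{t,a}^\top\hat\theta+\alpha c_{t,a})$.
> 3. After the master plays $a_t$ and observes $r_t$, set $y_t=r_t\mathbb 1\{\sqrt{h_t}\,|r_t|\le\tau\}$ and $\hat\theta\gets\hat\theta+A_{t+1}^{-1}x_t(y_t-x_t^\top\hat\theta)$.

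For short horizons we use a *frozen* variant. It keeps $A_t=I_d$, including in the definition of $c_{t,a}$, and omits Step 3.

Call a script *accurate* if, after Step 1 of every round,

$$|x_{t,a}^\top(\hat\theta-\theta_*)|\le\alpha c_{t,a}\quad\text{for all }a. \tag{3}$$

**Proposition 1.** *Let $T\ge D$, $\tau=(T/D)^{\frac1p-\frac12}$ and $\alpha\ge\tau$. However the arms are played, with probability at least $1-\delta$ there is an accurate script of length at most*

$$47D\tau^2/\alpha^2+8\ln(1/\delta).$$

*In the frozen variant, for any $T$ and $\alpha>0$, there is always an accurate script of length at most $\alpha^{-2}$.*

**Remark.** The truncation in Step 3 is mild. Its bias can still make the prediction for an individual arm very poor. The proposition shows that few repairs are needed to remove all such errors from the menus that actually appear.

### 3.2 Master Algorithm

The master takes a finite set $\mathcal E$ of experts and known bonuses $w_{t,a}\in[0,2]$. Let $\psi$ denote clipping to $[-1,1]$, and set

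$$M=\ln(|\mathcal E|/\delta),\qquad \eta=(M/T)^{1/p}\gamma^{-1/q}.$$

> **Algorithm 2: Master Algorithm**
>
> Give every expert weight $1$. In round $t$:
>
> 1. Let $\pi_t(a)$ be the fraction of the total weight that recommends $a$. Draw $a_t\sim\pi_t$ and observe $r_t$.
> 2. Define weights on the support of $\pi_t$. If $K\le d^{q/2}$, let $\beta_t(a,a')=\mathbb 1\{a=a'\}/\pi_t(a)$. Otherwise let $\beta_t(a,a')=x_{t,a}^\top\Sigma_t^{+}x_{t,a'}$, where $\Sigma_t^+$ is the pseudoinverse of $\Sigma_t=\sum_a\pi_t(a)x_{t,a}x_{t,a}^\top$.
> 3. Compute $\kappa_{t,a}=\sum_{a'}\pi_t(a')|\beta_t(a,a')|^p$ and
> $$g_{t,a}=\psi\big(\eta\beta_t(a,a_t)r_t\big)+\min\{2,\,8\eta^p\kappa_{t,a}\}+\eta w_{t,a}.$$
> 4. Multiply the weight of each expert $\sigma$ by $\exp(g_{t,a_t^\sigma})$.

**Proposition 2.** *Let $f_{t,a}=\mu_{t,a}+w_{t,a}$. With probability at least $1-3\delta$, simultaneously for all $\sigma\in\mathcal E$,*

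$$\sum_{t=1}^T\big(f_{t,a_t^\sigma}-f_{t,a_t}\big)\le450\,(\gamma M)^{1/q}\,T^{1/p}.$$

The bound must hold for all experts simultaneously, because the accurate script depends on the whole trajectory.

Our algorithm, ExpBTR, runs the master over all scripts of length at most $m$, with bonuses $w_{t,a}=2\min\{1,\alpha c_{t,a}\}$. It uses whichever of two tunings gives the smaller term in Theorem 1.

- **Long horizon:** BTR with $\tau$ as in Proposition 1, $\alpha=G^{\frac1{q+2}}\tau$ and $m=\lceil47D\tau^2/\alpha^2+8\ln(1/\delta)\rceil$.
- **Short horizon:** frozen BTR with $\alpha=(G/T)^{\frac1{q+2}}$ and $m=\lfloor\alpha^{-2}\rfloor$.

**Theorem 1.** *There is an absolute constant $C$ such that, under (1), with probability at least $1-4\delta$, ExpBTR satisfies*

$$R(T)\le C\,\big(\ln\tfrac e\delta\big)^{\frac1q}\,G^{\frac1{q+2}}\min\Big\{D^{\frac1q}T^{\frac1p},\ T^{1-\frac1{q+2}}\Big\}.$$

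*Consequently $R^*(d,K,T)\le C_\epsilon\lambda^{5/4}\,\mathcal R$.*

**Remark.** For bounded $K$, the regret is $\widetilde O(d^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}})$, which matches the lower bound of Xue et al. [2020]. Theorem 1 improves on their upper bound, under weaker assumptions, whenever $K$ is polynomially smaller than

$$K_0=d^{\frac{(1-\epsilon)(1+3\epsilon)}{2\epsilon(1+\epsilon)}}.$$

## 4 Lower Bound

**Theorem 2.** *For all $d,T\ge1$ and $K\ge2$, we have $R^*(d,K,T)\ge c_\epsilon\,\mathcal R/\lambda$, where $c_\epsilon>0$ depends only on $\epsilon$.*

Say that an environment *uses $m$ menus* if its menu changes at most $m-1$ times. Theorem 2 follows by optimizing over $m$ in the next statement. Let

$$Q=\min\{1,\ \sqrt d\,(d/T)^{1/q}\}.$$

**Proposition 3.** *Suppose $d\ge C_0\lambda$ for a large absolute constant $C_0$, and $2\le K\le e^{d/512}$. Let $m$ be an integer with $1\le m\le\min\{T,\ 1+d/(10^5\ln K)\}$. For every learner, there is an environment that uses $m$ menus and forces $\mathrm E[R(T)]\ge T\Delta/40$, where*

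$$\Delta=\frac1{10^4\lambda}\min\Big\{\Big(\frac{m\Gamma}{T}\Big)^{1/q},\ \frac Q{\sqrt m}\Big\}.$$

In the construction, $\theta_*$ is a sum of $m$ independent pieces, and the $j$-th menu hides the $j$-th piece among decoys. The later pieces also affect the current means, and their effect is too large to conceal for the whole horizon. It is therefore paid out through outliers, typically fewer than $d/4$ in total. Each outlier reveals one direction, and all later menus are made orthogonal to that direction.

**Remark.** When $\ln K\le16\lambda$, every arm in our construction has i.i.d. payoffs for as long as it is on the menu. For $T\ge d^{1+q/2}$, this covers all $K\le d^{q/2}$. So the $\sqrt d$ guarantee of Xue et al. [2020] is impossible for adaptive contexts once $K$ is polynomially larger than $K_0$, even with such payoffs.

**Corollary 1.** *Over environments that use $B$ menus, the minimax regret is*

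$$\widetilde\Theta\big(\min\{\mathcal R,\ (B\Gamma)^{1/q}T^{1/p}\}\big).$$

**Remark.** The second term is the cost of solving $B$ unrelated problems. For $T\ge d^{1+q/2}$, a shared linear parameter therefore gives no worst-case benefit until $B$ reaches about $d\,\Gamma^{-2/(q+2)}$.

## 5 Analysis

Since $|\mu_{t,a}|\le1$, condition (1) implies

$$\mathrm E[|r_t|^p\mid\mathcal F_{t-1},a_t]\le2^p\le4. \tag{4}$$

This is the only moment bound that the upper bound uses. Conversely, halving $\theta_*$ and the payoffs in any environment makes the raw moment at most $1$. All our rates therefore hold under a raw moment condition as well.

### 5.1 Proof of Proposition 1

Consider an observer who knows $\theta_*$ and writes a script as the game proceeds. In Step 1 of round $t$, as long as some arm $a$ violates (3), the observer appends $(t,a,s)$ with $s=\operatorname{sign}(x_{t,a}^\top(\theta_*-\hat\theta))$.

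Define the potential $\Phi=(\hat\theta-\theta_*)^\top A_t(\hat\theta-\theta_*)$. Initially $\Phi\le1$. Each repair changes it by

$$\alpha^2-2\alpha\,|x_{t,a}^\top(\hat\theta-\theta_*)|/c_{t,a}\le-\alpha^2 .$$

Each round therefore needs only finitely many repairs, and the resulting script is accurate. In the frozen variant nothing else changes $\Phi$, which proves the second claim.

For the first claim, let $e_t=x_t^\top(\hat\theta-\theta_*)$ after the repairs of round $t$, and let $\xi_t=y_t-\mu_{t,a_t}$. Step 3, together with the change from $A_t$ to $A_{t+1}$, increases $\Phi$ by

$$X_t=e_t^2+2e_t(\xi_t-e_t)+h_t(\xi_t-e_t)^2=h_t\xi_t^2+(1-h_t)(2e_t\xi_t-e_t^2).$$

Since $\Phi\ge0$, the length $N$ of the script satisfies

$$N\alpha^2\le1+\sum_tX_t. \tag{5}$$

**Conditional means.** Let $\mathrm E_t$ denote expectation given $\mathcal F_{t-1}$ and $a_t$. Both $e_t$ and $h_t$ are fixed under $\mathrm E_t$. From (4), $\tau\ge1$ and $\xi_t^2\le2y_t^2+2$, we get

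$$|\mathrm E_t\xi_t|\le4\big(\sqrt{h_t}/\tau\big)^{p-1},\qquad h_t\mathrm E_t\xi_t^2\le10\,\tau^{2-p}h_t^{p/2},\qquad \sqrt{h_t}\,|\xi_t|\le2\tau .$$

Concavity, $\sum_th_t\le D$ and the choice of $\tau$ give

$$\tau^{-p}\sum_th_t^{p/2}\le D,\qquad \tau^{-2p}\sum_th_t^{p-1}\le D.$$

Because $2e_t\mathrm E_t\xi_t-e_t^2\le(\mathrm E_t\xi_t)^2$, it follows that

$$\sum_t\mathrm E_tX_t\le10D\tau^2+16D\tau^2=26D\tau^2.$$

**Fluctuations.** We have $X_t-\mathrm E_tX_t=Y_t-\mathrm E_tY_t$, where $Y_t=h_t\xi_t^2+2(1-h_t)e_t\xi_t$. By (3),

$$(1-h_t)|e_t|\le\alpha(1-h_t)c_{t,a_t}\le\alpha\sqrt{h_t}.$$

Using $\tau\le\alpha$, we obtain $|Y_t|\le4\alpha\sqrt{h_t}\,|\xi_t|\le8\alpha^2$ and $\sum_t\mathrm E_tY_t^2\le160\,\alpha^2D\tau^2$.

Apply $e^z\le1+z+z^2$ to $z=Y_t/(8\alpha^2)$, and then Markov's inequality to the resulting exponential supermartingale. With probability at least $1-\delta$,

$$\sum_t(Y_t-\mathrm E_tY_t)\le\frac{\sum_t\mathrm E_tY_t^2}{8\alpha^2}+8\alpha^2\ln\frac1\delta\le20D\tau^2+8\alpha^2\ln\frac1\delta .$$

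Substituting into (5) and using $D\tau^2\ge1$ completes the proof. ∎

### 5.2 Proof of Proposition 2

The left side is at most $4T$, so we may assume $M\le T$. Then $\eta\le1$. In this proof, expectations are conditional on $\mathcal F_{t-1}$, and $a$ ranges over the support of $\pi_t$. That support contains every recommended arm.

Both choices of weights satisfy $\sum_{a'}\pi_t(a')\beta_t(a,a')x_{t,a'}=x_{t,a}$. Hence $Z_{t,a}=\eta\beta_t(a,a_t)r_t$ obeys

$$\mathrm EZ_{t,a}=\eta\mu_{t,a},\qquad \mathrm E|Z_{t,a}|^p\le4\eta^p\kappa_{t,a}.$$

Moreover,

$$\sum_a\pi_t(a)\kappa_{t,a}\le\gamma^{p-1}. \tag{6}$$

For the first choice of weights, the sum in (6) is $\sum_a\pi_t(a)^{2-p}\le K^{p-1}$. For the second, $\sum_{a,a'}\pi_t(a)\pi_t(a')\beta_t(a,a')^2=\operatorname{rank}\Sigma_t\le d$. Jensen's inequality then bounds the sum by $d^{p/2}=(d^{q/2})^{p-1}$.

**The weight of each expert.** We claim that

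$$\mathrm E\exp(\eta f_{t,a}-g_{t,a})\le1.$$

If $8\eta^p\kappa_{t,a}\ge2$, the exponent is never positive. Otherwise use $e^{-\psi(z)}\le1-z+2|z|^p$, which holds for all real $z$. It gives $\mathrm Ee^{-\psi(Z_{t,a})}\le\exp(-\eta\mu_{t,a}+8\eta^p\kappa_{t,a})$, and the claim follows.

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_tg_{t,a_t^\sigma}\ge\eta\sum_tf_{t,a_t^\sigma}-M\quad\text{for all }\sigma\in\mathcal E. \tag{7}$$

**The total weight.** Since $-1\le g_{t,a}\le5$, we have $e^{g_{t,a}}\le1+g_{t,a}+6g_{t,a}^2$. The inequalities $\psi(z)\le z+|z|^p$ and $\psi(z)^2\le|z|^p$ yield

$$\mathrm Eg_{t,a}\le\eta f_{t,a}+12\eta^p\kappa_{t,a},\qquad \mathrm Eg_{t,a}^2\le3\big(4\eta^p\kappa_{t,a}+16\eta^p\kappa_{t,a}+4\eta^p\big).$$

Let $\bar f_t=\sum_a\pi_t(a)f_{t,a}$. In round $t$, the total weight is multiplied by $\sum_a\pi_t(a)e^{g_{t,a}}$. By (6), this factor has expectation at most $\exp(\eta\bar f_t+444\eta^p\gamma^{p-1})$.

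We have $T\eta^p\gamma^{p-1}=M$, and the initial total weight is $|\mathcal E|$. So with probability at least $1-\delta$, the final total weight $W$ satisfies

$$\ln W\le\eta\sum_t\bar f_t+445M. \tag{8}$$

The left side of (7) is at most $\ln W$. Thus

$$\sum_t(f_{t,a_t^\sigma}-\bar f_t)\le446M/\eta=446(\gamma M)^{1/q}T^{1/p}.$$

Finally, $f_{t,a}\in[-1,3]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,

$$\sum_t(\bar f_t-f_{t,a_t})\le3\sqrt{TM}\le3M^{1/q}T^{1/p}.$$

Adding the last two displays proves the proposition. ∎

### 5.3 Proof of Theorem 1

Since $R(T)\le2T$, we may assume $T\ge D$ in the long-horizon tuning and $\alpha\le1$ in the short-horizon tuning.

If $\sigma$ is accurate, then (3) and Step 2 of BTR give $\max_a\mu_{t,a}\le\mu_{t,a_t^\sigma}+2\alpha c_{t,a_t^\sigma}$. Gaps are at most $2$, so $\max_a\mu_{t,a}\le f_{t,a_t^\sigma}$.

There are at most $(3KT)^m$ scripts of length at most $m$. By Propositions 1 and 2, with probability at least $1-4\delta$,

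$$R(T)\le\sum_tw_{t,a_t}+450\big(Gm+\gamma\ln\tfrac1\delta\big)^{1/q}T^{1/p}. \tag{9}$$

**Long horizon.** Here $\alpha\ge1$, and $\min\{1,c_{t,a_t}^2\}\le2h_t$. By Cauchy–Schwarz,

$$\sum_tw_{t,a_t}\le2\alpha\sqrt{2TD}=2\sqrt2\,G^{\frac1{q+2}}D^{\frac1q}T^{\frac1p}.$$

From $K\le(3T)^d$ we get $G\le2D^{1+q/2}$, and hence $DG^{-2/(q+2)}\ge1/2$. Therefore

$$Gm+\gamma\ln\tfrac1\delta=O\big(G^{\frac q{q+2}}D\ln\tfrac e\delta\big).$$

Substituting into (9) gives the first term of the minimum.

**Short horizon.** Here $\sum_tw_{t,a_t}\le2\alpha T$. Also,

$$Gm+\gamma\ln\tfrac1\delta\le G\alpha^{-2}\ln\tfrac e\delta=T\alpha^q\ln\tfrac e\delta.$$

Substituting into (9) gives the second term.

**Expected regret.** We have $G=O(\lambda d^{q/2}\min\{\ln K,d\})$. If $K\le d^{q/2+1}$, we also have $G=O(q\lambda K)$. Thus $G\le C_\epsilon\lambda\Gamma$. Now take $\delta=1/(4T)$, and use $R(T)\le2T$ and $\frac2q+\frac1{q+2}\le\frac54$. ∎

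### 5.4 Proof of Proposition 3

Besides elementary Gaussian and binomial tail bounds, we use two standard facts.

**(F1)** Let $u$ be a standard Gaussian vector conditioned on a convex set of positive measure, and let $\bar u$ be its mean. Then $\mathbb P\{|\langle z,u-\bar u\rangle|>b\}\le2e^{-b^2/(2\|z\|^2)}$. This is concentration for strongly log-concave measures [Ledoux, 2001].

**(F2)** Take $K$ i.i.d. points and a class of sets of VC dimension $V$. With probability at least $1-e^{-\lambda}$, the empirical and true measures of all sets in the class differ by $O(\sqrt{(V+\lambda)/K})$ [Vershynin, 2018]. Intersections of at most $k$ halfspaces in $\mathbb R^d$ have $V=O(dk\ln(3k))$ [Blumer et al., 1989].

#### Parameters

Put $L=\ln K$ and $b=20\sqrt{\lambda d}$. For large $C_0$, we have $b\le d/8$.

For $y\ge0$, define

$$\rho(y)=\min\{1,(4\Delta y/d)^q\},\qquad \mathrm{Out}(x,y)=x\zeta/\rho(y),$$

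where $\zeta$ is a fresh Bernoulli coin with mean $\rho(y)$. Set $\mathrm{Out}(0,0)=0$. We say the coin *fires* if $\zeta=1$.

Given $x$, the mean of $\mathrm{Out}(x,y)$ is $x$, and if $\rho(y)=1$ the variable equals $x$. If $\rho(y)<1$ and $|x|\le y$, then $\frac\Delta d\mathrm{Out}(x,y)$ has $L_p$ norm at most $1/4$. Its centered $L_p$ norm is then at most $1/2$, even if $x$ is random.

Divide the horizon into $m$ phases, each of length at most $n=2T/m$. The definition of $\Delta$, together with $q\ge2$ and $\Gamma\le\min\{K,d^{q/2}L\}$, gives

$$T\rho(b\sqrt m)\le\frac d{400},\qquad n\rho(b)\le\frac L{4000\lambda},\qquad n\rho(4d)\le\frac K{200},\qquad 4\Delta\sqrt m\le1. \tag{10}$$

We distinguish *few arms*, meaning $L\le16\lambda$, from *many arms*, meaning $L>16\lambda$.

#### The ideal game

We first ignore the norm and moment constraints. Draw independent $u_1,\dots,u_m\sim N(0,I_d)$, and set

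$$\theta_*=\frac{2\Delta}{\sqrt d}\sum_{j=1}^mu_j,\qquad v_j=\sum_{i>j}u_i .$$

The environment maintains a shrinking subspace $H$, initially $\mathbb R^d$. Let $H_j$ be its value at the start of phase $j$, and let $P_j$ be the orthogonal projection onto $H_j$.

At the start of phase $j$, draw $I$ uniformly from $[K]$ and set $z_I=P_ju_j$. Let the other $z_a$ be independent standard Gaussians on $H_j$. The menu for the whole phase is $\{z_a/(2\sqrt d)\}_{a\le K}$. At the end of the phase, replace $H$ by $H\cap u_j^\perp$.

Every $z_a$ is orthogonal to $u_1,\dots,u_{j-1}$, so

$$\mu_{t,a}=\frac\Delta d\big(\langle z_a,z_I\rangle+\langle z_a,v_j\rangle\big). \tag{11}$$

When the learner plays the arm with vector $z=z_{a_t}$, it receives $r_t=\frac\Delta d(S_t+N_t)$. The two parts are defined as follows.

*The nuisance part $N_t$.* With few arms, let $z'=z$. With many arms, let $z'$ be the projection of $z$ onto the current $H$. Set

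$$N_t=\langle z-z',v_j\rangle+\mathrm{Out}\big(\langle z',v_j\rangle,\ b\sqrt m\big).$$

If this coin fires, replace $H$ by $H\cap z^\perp$. The nuisance part is *valid* if $|\langle z',v_j\rangle|\le b\sqrt m$.

*The signal part $S_t$, with few arms.* Set

$$S_t=\mathrm{Out}\big(\langle z,z_I\rangle,\ |\langle z,z_I\rangle|\big).$$

This part is always valid.

*The signal part $S_t$, with many arms.* The environment keeps a polyhedron $\mathcal P$ containing $z_I$, reset to $H_j$ at the start of the phase. Let $\bar u$ be the mean of the standard Gaussian on $H_j$ conditioned on $\mathcal P$, or $0$ if $\mathcal P$ has measure zero. Draw $U_t$ uniformly from $[-1,1]$ and set

$$s_t=\operatorname{sign}\big(\langle z,z_I-\bar u\rangle-bU_t\big),\qquad S_t=\langle z,\bar u\rangle+\mathrm{Out}(bs_t,\,b),$$

with $\operatorname{sign}(0)=1$. If this coin fires, intersect $\mathcal P$ with the halfspace of vectors that would have produced the same $s_t$ in place of $z_I$. The signal part is *valid* if $|\langle z,z_I-\bar u\rangle|\le b$. In that case $bs_t$ has mean $\langle z,z_I-\bar u\rangle$.

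When both parts are valid, $r_t$ has mean (11) and centered $L_p$ norm at most $1$.

#### The real game

Call a menu *legal* if $\|z_a\|\le2\sqrt d$ for all $a$. The real game follows the ideal one, with three exceptions:

1. If $\|\theta_*\|>1$, it uses $\theta_*=0$, with zero contexts and zero payoffs.
2. An illegal menu is replaced by zero vectors with zero payoffs.
3. An arm with an invalid part pays exactly its mean.

For every value of $u_1,\dots,u_m$, this is an environment that satisfies (1) and uses $m$ menus.

Let $\mathcal V$ be the event, in the ideal game, that $\|\theta_*\|\le1$, all menus are legal, and both parts are valid for every arm played. The two games coincide on $\mathcal V$. All probabilities below refer to the ideal game.

We have $\mathbb P\{\chi_d^2>4d\}\le e^{-0.8d}$. By (10), the probability that $\|\theta_*\|>1$ or that some menu is illegal is at most

$$(Km+1)e^{-0.8d}\le e^{-\lambda}. \tag{12}$$

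**Lemma 1.** *At any moment of phase $j$, condition on $u_1,\dots,u_j$ and on all menus, auxiliary draws, arms and payoffs so far. Then the projections of $u_{j+1},\dots,u_m$ onto the current $H$ are independent standard Gaussians on $H$.*

*In particular, given the play before phase $j$, the vectors $z_1,\dots,z_K$ of that phase are i.i.d. standard Gaussians on $H_j$. The menu, the index $I$ and $P_jv_j$ are mutually independent.*

**Proof.** We prove the first statement by induction, conditioning in addition on the projections of $u_{j+1},\dots,u_m$ onto $H^\perp$.

Whenever $H$ shrinks, the direction removed is determined by variables already conditioned on. Revealing that coordinate of each remaining Gaussian leaves the orthogonal coordinates independent and standard.

A payoff reveals nothing further. Indeed, $z-z'$ lies in $H^\perp$, and $\langle z',v_j\rangle$ is used only when its coin fires, after which $z'$ also lies in $H^\perp$. Starting a new phase reveals one of the remaining vectors, which is conditionally independent of the others.

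The same induction shows that, just before phase $j$, the vectors $P_ju_j,\dots,P_ju_m$ are independent standard Gaussians on $H_j$. So $z_I$ has the same law as the decoys, and the second statement follows. ∎

**Lemma 2.** *In every round $t$,*

$$\mathbb P\{\langle z_{a_t},z_I\rangle>d/8\}\le0.55,$$

*and the signal part is invalid with probability at most $5e^{-\lambda}$.*

**Proof.** Let $t$ belong to phase $j$. Condition on the earlier phases, the menu, $P_jv_j$, the nuisance coins and the learner's random seed. The nuisance coins have a fixed bias, so by Lemma 1 the index $I$ is still uniform. It affects the play only through the signal parts.

*Few arms.* For $a\neq a'$, the event that $\|z_a\|\le2\sqrt d$ and $|\langle z_a,z_{a'}\rangle|>b$ has probability at most $2e^{-50\lambda}$. There are at most $e^{32\lambda}$ pairs. So with probability at least $0.99$, the menu is legal and all its cross inner products are at most $b$ in absolute value. Fix such a menu.

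Let $a_s^0$ be the arm that would be played in round $s$ if all signal parts of this phase were zero. These arms do not depend on $I$, and the actual play follows them until a signal coin fires. By (10), the probability that any signal coin fires in this phase is at most

$$n\big(\rho(4d)/K+\rho(b)\big)\le0.01.$$

Also, $\mathbb P\{a_t^0=I\}=1/K\le1/2$. Outside these events, $\langle z_{a_t},z_I\rangle\le b\le d/8$.

*Many arms.* The signal coins now have a fixed bias too, so we may also condition on them and on the variables $U_s$. We exclude three events, each of probability at most $e^{-\lambda}$:

- The menu is illegal.
- More than $L/8$ signal coins fire in the phase. By (10), the mean number is at most $L/48$, so Chernoff's bound gives probability at most $2^{-L/8}$.
- The conclusion of (F2) fails for the points $z_1,\dots,z_K$ and intersections of at most $L/8+1$ halfspaces.

Outside these events, the error in (F2) is $\nu=O(d^{3/2}e^{-L/2})$. Since $L>16\lambda$ and $d$ is large, $2^{L/8+1}\nu\le e^{-\lambda}$.

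Now replay the phase with an arbitrary $u\in H_j$ in place of $z_I$ in the signal parts. The play before round $t$ depends on $u$ only through the signs in the rounds where the signal coin fired.

These signs partition $H_j$ into at most $2^{L/8}$ cells, each an intersection of at most $L/8$ halfspaces. On each cell, the vector $z$ played in round $t$ is constant, and $\mathcal P$ is the cell itself. Consider

$$E_1=\{u:|\langle z,u-\bar u\rangle|>b\},\qquad E_2=\{u:\langle z,u\rangle>d/8\},$$

where $z$ and $\bar u$ are those of the cell containing $u$.

Applying (F1) in each cell shows that $E_1$ has Gaussian measure at most $2e^{-50\lambda}\le e^{-\lambda}$. A union bound over the possible vectors $z$ shows that $E_2$ has Gaussian measure at most $2^{L/8}e^{-d/512}\le e^{-\lambda}$.

Each of $E_1$ and $E_2$ is a disjoint union of at most $2^{L/8+1}$ sets covered by (F2). Each therefore contains at most a fraction $2e^{-\lambda}$ of the points $z_1,\dots,z_K$.

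Since $I$ is uniform, adding back the three excluded events gives $\mathbb P\{z_I\in E_i\}\le5e^{-\lambda}$ for $i=1,2$. ∎

#### The games coincide with high probability

Consider the nuisance part on a legal menu. With few arms, Lemma 1 shows that, given the menu, each $\langle z_a,v_j\rangle$ is a centered Gaussian with variance at most $4dm$. Some arm therefore has an invalid nuisance part with probability at most $2Ke^{-50\lambda}\le e^{-\lambda}$.

With many arms, Lemma 1 gives the same variance bound for $\langle z',v_j\rangle$, conditionally on the arm played. This part is then invalid with probability at most $2e^{-50\lambda}$.

Combining these bounds with (12) and Lemma 2,

$$\mathbb P(\mathcal V^c)\le(1+6T)e^{-\lambda}\le0.01.$$

#### The regret in one round

Fix a round $t$ in phase $j$. We need two more estimates.

First, by (10) and Markov's inequality, at most $d/4$ nuisance coins fire in the whole game, with probability at least $0.99$. Since $m-1\le d/4$, this implies $\dim H_j\ge d/2$. By Lemma 1 and a chi-square tail bound,

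$$\mathbb P\{\|z_I\|^2<d/4\}\le0.02 .$$

Second, if $m>1$, then on a legal menu

$$\mathbb P\Big\{\max_a|\langle z_a,v_j\rangle|>\frac d{32}\Big\}\le2K\exp\Big(-\frac d{8192(m-1)}\Big)\le2K^{-11}\le0.01 .$$

If $m=1$, then $v_j=0$ and there is nothing to bound.

By these estimates and Lemma 2, with probability at least $0.4$ the event $\mathcal V$ holds and, by (11),

$$\mu_{t,I}-\mu_{t,a_t}\ge\frac\Delta d\Big(\frac d4-\frac d8-\frac{2d}{32}\Big)=\frac\Delta{16}.$$

The regret in each round is nonnegative. The expected regret of the real game, averaged over $u_1,\dots,u_m$, is thus at least $T\Delta/40$. Some value of these vectors gives at least the average. ∎

### 5.5 Proofs of Theorem 2 and Corollary 1

**Small dimension.** Suppose $d<C_0\lambda$. Then $\mathcal R\le dT^{1/p}\le C_0\lambda T^{1/p}$, so a lower bound of $\Omega(T^{1/p})$ suffices.

Let $x$ be a unit vector, $\rho_0=1/(2T)$ and $\Delta_0=\rho_0^{1/q}/2$. Use the fixed menu $\{x,-x\}$, and take $\theta_*=\pm\Delta_0x$ with a uniform sign. An arm with mean $\mu$ pays $\mu/\rho_0$ with probability $\rho_0$, and zero otherwise. This satisfies (1).

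With probability at least $1/2$, independently of the sign, every payoff is zero. The expected regret is therefore at least $T\Delta_0/2=\Omega(T^{1/p})$.

**Large dimension.** Suppose $d\ge C_0\lambda$. By repeating arms, we may replace $K$ with $\min\{K,\lfloor e^{d/512}\rfloor\}$. This changes $\Gamma$ by at most a factor depending on $\epsilon$.

The two terms in the minimum of Proposition 3 are equal at

$$m^*=(Q^qT/\Gamma)^{\frac2{q+2}}.$$

Their common value there is

$$\Big(\frac{Q^2\Gamma}T\Big)^{\frac1{q+2}}=\Gamma^{\frac1{q+2}}\min\Big\{T^{-\frac1{q+2}},\ \Big(\frac dT\Big)^{\frac1q}\Big\}\ge\frac{\mathcal R}T .$$

Since $\Gamma\ge c_\epsilon(\ln K)^{1+q/2}$, we have

$$m^*\le d\,\Gamma^{-\frac2{q+2}}\le C_\epsilon\,d/\ln K.$$

Also $m^*\le T$. Hence $m=\lceil c'_\epsilon m^*\rceil$ is admissible for a small enough constant $c'_\epsilon\in(0,1]$.

If $m^*\ge1$, then $m$ is within a constant factor of $m^*$, and Proposition 3 gives Theorem 2.

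If $m^*<1$, then $m=1$ and

$$Q<(\Gamma/T)^{1/q}\le\sqrt d\,(d/T)^{1/q}.$$

This forces $Q=1$, so Proposition 3 gives regret $\Omega(T/\lambda)$. Since $\mathcal R\le T$, Theorem 2 follows. ∎

**Corollary 1.** For the lower bound, the small-dimension example already uses one menu. In large dimension, apply Proposition 3 with $m=\min\{B,\lceil c'_\epsilon m^*\rceil\}$. If $B<\lceil c'_\epsilon m^*\rceil$, then $B\le m^*$, so the minimum in that proposition equals $(B\Gamma/T)^{1/q}$.

For the upper bound, reduce to $K\le(3T)^d$ as in Section 3. Run Algorithm 2 without bonuses on the $K^B$ experts that name one arm for each successive menu. One of these experts is optimal in every round. Proposition 2 and $G\le C_\epsilon\lambda\Gamma$ give expected regret $\widetilde O((B\Gamma)^{1/q}T^{1/p})$. Use this algorithm or ExpBTR, whichever has the smaller bound. ∎

## 6 Conclusion and Future Work

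We have determined, up to logarithmic factors, the minimax regret of heavy-tailed linear bandits with adaptively chosen contexts, for every dimension, number of arms and horizon. For long horizons and a bounded number of arms, the dimension enters as $d^{\frac\epsilon{1+\epsilon}}$. More arms cost a factor $K^{\frac\epsilon{1+3\epsilon}}$ until $K$ reaches $d^{\frac{1+\epsilon}{2\epsilon}}$, and only a power of $\ln K$ after that.

ExpBTR keeps exponentially many scripts and needs to know $\epsilon$. Whether a polynomial-time algorithm can attain (2) for all $K$ remains open.
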